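# Sharp Residual Exponents of the Monotone Hybrid Algorithm for Equilibrium Problems and Hemirelatively Nonexpansive Mappings in Euclidean Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many iterates of the monotone hybrid algorithm in the Euclidean space $\mathbb R^d$, $d\ge2$, can have residual $\|x_n-Tx_n\|\ge\varepsilon$. Put $q_2=1$, $q_3=4/3$, and $q_{d+2}=1+q_d/2$. Let $T$ be closed and hemirelatively nonexpansive, let the starting point be at distance $1$ from the solution set, and let the control parameters stay away from their degenerate values. The worst-case number is then $\varepsilon^{-q_d}$ for the algorithm of Su, Wang, and Shang, and $\varepsilon^{-2q_d}$ for its extension to equilibrium problems by Cheng and Tian. Powers of the residuals above these exponents are always summable, and for each algorithm there is a continuous mapping for which no smaller power is summable. The exponent $q_d$ also gives the worst-case number of steps that the shrinking projection method needs to find an approximate common fixed point of two such mappings.

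## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space. For a bifunction $f:C\times C\to\mathbb R$, the solutions of the equilibrium problem form the set
$$\mathrm{EP}(f)=\{x\in C: f(x,y)\ge0\ \ \forall y\in C\}.\tag{1.1}$$
In this setting, a mapping $T:C\to C$ with fixed point set $F(T)$ is hemirelatively nonexpansive if $\|Tx-p\|\le\|x-p\|$ for all $x\in C$ and $p\in F(T)$. It is closed if its graph is closed.

In 2008, Su et al. [1] approximated fixed points of such mappings by the monotone hybrid algorithm, a close relative of the shrinking projection method of Takahashi et al. [2]. Cheng and Tian [3] added an Ishikawa step and an equilibrium problem. We quote the Hilbert space case of their theorem. Conditions (A1)–(A4) are recalled in Section 2.

**Theorem 1.1** (see Cheng and Tian [3]). *Let $f$ satisfy (A1)–(A4), and let $T:C\to C$ be closed and hemirelatively nonexpansive with $\mathcal F=F(T)\cap\mathrm{EP}(f)\neq\emptyset$. Starting from $x_0\in C$ and $C_{-1}=Q_{-1}=C$, put*
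$$\begin{gathered}
z_n=\beta_nx_n+(1-\beta_n)Tx_n,\qquad y_n=\alpha_nx_n+(1-\alpha_n)Tz_n,\\
u_n\in C,\qquad f(u_n,y)+\frac1{r_n}\langle y-u_n,u_n-y_n\rangle\ge0\quad\forall y\in C,\\
C_n=\{z\in C_{n-1}\cap Q_{n-1}:\|z-u_n\|\le\|z-x_n\|\},\\
Q_n=\{z\in C_{n-1}\cap Q_{n-1}:\langle x_n-z,x_0-x_n\rangle\ge0\},\\
x_{n+1}=P_{C_n\cap Q_n}x_0,
\end{gathered}\tag{1.2}$$
*where $\alpha_n,\beta_n\in[0,1]$. If $\liminf_n(1-\alpha_n)\beta_n(1-\beta_n)>0$ and $\inf_nr_n>0$, then $x_n\to P_{\mathcal F}x_0$ in norm.*

With $f=0$ and $\beta_n=1$, (1.2) is the algorithm of [1], which converges when $\limsup_n\alpha_n<1$.

Both convergence proofs show that $\|x_n-Tx_n\|\to0$. Their Cauchy sequence argument also gives $\sum_n\|x_{n+1}-x_n\|^2<\infty$; see Bauschke et al. [4] and [5, Theorem 4.3]. It follows that the residuals are summable with exponent $2$ for the algorithm of [1], and with exponent $4$ in Theorem 1.1. We know of no published improvement of these exponents in a fixed dimension.

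In this paper, we show that the critical exponents in the Euclidean space $\mathbb R^d$, $d\ge2$, are $q_d$ and $2q_d$, respectively, where
$$q_d=\begin{cases}2-2^{(2-d)/2},&d\text{ even},\\[2pt] 2-\frac23\,2^{(3-d)/2},&d\text{ odd}.\end{cases}\tag{1.3}$$
Thus $q_{d+2}=1+q_d/2$, and the first values are
$$1,\quad \tfrac43,\quad \tfrac32,\quad \tfrac53,\quad \tfrac74,\quad \tfrac{11}6,\quad \tfrac{15}8.$$
So the known exponents can be improved in every dimension, by an amount that halves whenever two dimensions are added. The examples have $f=0$, so the doubling of the exponent in Theorem 1.1 is already caused by the Ishikawa step.

We reduce both bounds to an extremal problem for sequences of affine functions. Its solution uses three earlier ideas. Manselli and Pucci [6] controlled a curve through the support functions of the convex hulls of its arcs. Arya et al. [7] played the volume of a cap against the size of its dual cap. Our last estimate uses Córdoba's bound [8] for the planar Kakeya maximal function.

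## 2. Preliminaries

From now on, all spaces are Euclidean and $0<\varepsilon\le1$. We write $|S|$ for Lebesgue measure and $\#I$ for cardinality. The notation $A\lesssim B$ means $A\le KB$, and $A\lessapprox B$ means $A\le K(\log(3/\varepsilon))^KB$. Here $K$ depends only on the dimension and, where it occurs, on the parameter $\kappa$.

The conditions on $f$ are the usual ones, required for all $x,y,z\in C$:

(A1) $f(x,x)=0$;

(A2) $f(x,y)+f(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y)$;

(A4) $f(x,\cdot)$ is convex and lower semicontinuous.

Lower semicontinuity is not listed in [3]. We include it because the following lemma assumes it.

**Lemma 2.1** (see Combettes and Hirstoaga [9]). *Under (A1)–(A4), $\mathrm{EP}(f)$ is closed and convex. For each $r_n>0$ and each $y_n$, there is exactly one $u_n$ as in (1.2), and $\|u_n-p\|^2+\|u_n-y_n\|^2\le\|y_n-p\|^2$ for all $p\in\mathrm{EP}(f)$.*

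The set $F(T)$ is also closed and convex [1]. The next lemma collects estimates from the proof of Theorem 1.1.

**Lemma 2.2** (cf. Cheng and Tian [3]). *Let $f$ satisfy (A1)–(A4), let $T$ be hemirelatively nonexpansive with $\mathcal F\ne\emptyset$, and put $R=\operatorname{dist}(x_0,\mathcal F)$. For any $\alpha_n,\beta_n\in[0,1]$ and $r_n>0$, (1.2) is well defined, and $x_{n+1}$ is the projection of $x_0$ onto $\{z\in C:\|z-u_i\|\le\|z-x_i\|,\ 0\le i\le n\}$. Moreover, for $m>n$,*
$$\|x_n-x_0\|\le R,\qquad\langle x_m-x_n,x_n-x_0\rangle\ge0,\qquad\|x_m-u_n\|\le\|x_m-x_n\|,\tag{2.1}$$
$$(1-\alpha_n)\beta_n(1-\beta_n)\|x_n-Tx_n\|^2+\|u_n-y_n\|^2\le2R\|x_n-u_n\|.\tag{2.2}$$

*Proof.* Put $p=P_{\mathcal F}x_0$. We have
$$\|z_n-p\|^2\le\|x_n-p\|^2-\beta_n(1-\beta_n)\|x_n-Tx_n\|^2.$$
By convexity and Lemma 2.1, the left side of (2.2) is therefore at most $\|x_n-p\|^2-\|u_n-p\|^2$.

Since $x_n$ is the projection of $x_0$ onto $C_{n-1}\cap Q_{n-1}$, we have $Q_n=C_{n-1}\cap Q_{n-1}$. By induction, $C_n\cap Q_n$ is the stated set and contains $p$. This gives (2.1) and $\|x_n-p\|^2+\|x_n-x_0\|^2\le R^2$. Finally, $\|x_n-p\|^2-\|u_n-p\|^2\le2\|x_n-p\|\,\|x_n-u_n\|$, which yields (2.2). □

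**Lemma 2.3** (see John [10]). *For every compact convex set $U\subset\mathbb R^k$ with nonempty interior, there are a point $o$ and an ellipsoid $E$ centered at $0$ such that $o+E\subset U\subset o+kE$.*

**Lemma 2.4** (see Córdoba [8]). *For $0<s\le t$, let $M_{s,t}g(x)$ be the supremum of the averages of $|g|$ over all $s\times t$ rectangles, of any direction, that contain $x\in\mathbb R^2$. Then $\|M_{s,t}g\|_{L^2}\le K(\log(3t/s))^K\|g\|_{L^2}$ for an absolute constant $K$.*

**Lemma 2.5.** *Let $S\subset\mathbb R^2$ be measurable. Let $B_1,\dots,B_j\subset[-3,3]^2$ be compact convex sets, each containing a disc of radius $\gtrsim\varepsilon$, with $|S\cap B_i|\gtrsim|B_i|$. Then $|\bigcup_iB_i|\lessapprox|S|$.*

*Proof.* By Lemma 2.3, $B_i$ lies in a rectangle of area $\lesssim|B_i|$ whose sides are powers of two with $\varepsilon\lesssim s\le t\lesssim1$. Hence $M_{s,t}\mathbf 1_S\gtrsim1$ on $B_i$. Apply Lemma 2.4 and Chebyshev's inequality to each of the $\lessapprox1$ pairs $(s,t)$. □

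**Lemma 2.6.** *Let $M\ge 1$ be a power of two and $j\in\{1,2\}$. The points of $\{0,\dots,M-1\}^j$ can be listed as $v_0,\dots,v_{M^j-1}$ so that $\|v_i-v_{i'}\|^2\le20M^{2-j}|i-i'|$.*

*Proof.* For $j=1$, use the natural order. For $j=2$, use the order of Hilbert's curve [11], in which successive groups of $4^h$ points fill adjacent squares of side $2^h$. If $h\ge0$ is least with $1\le|i-i'|\le4^h$, then $\|v_i-v_{i'}\|^2\le5\cdot4^h\le20|i-i'|$. □

**Lemma 2.7.** *Let $\xi_n\in\mathbb R^d$ be distinct points converging to $p$, and let $\|\xi_n^+-p\|<\|\xi_n-p\|$. Then there is a continuous hemirelatively nonexpansive $T:\mathbb R^d\to\mathbb R^d$ with $F(T)=\{p\}$ and $T\xi_n=\xi_n^+$.*

*Proof.* Choose disjoint balls centered at the $\xi_n$, with radii tending to $0$, such that $\|x-p\|>\|\xi_n^+-p\|$ on the $n$th ball. Let $\varphi_n:\mathbb R^d\to[0,1]$ be continuous and supported in that ball, with $\varphi_n(\xi_n)=1$. Put
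$$Tx=p+\sum_n\varphi_n(x)(\xi_n^+-p).$$
The sum is locally finite away from $p$. Also $Tp=p$, and $\|Tx-p\|<\|x-p\|$ for $x\ne p$. The assertions follow. □

## 3. Chains of affine functions

We identify an affine function $\ell$ on $\mathbb R^k$ with the vector $(\ell(0),\nabla\ell)\in\mathbb R^{k+1}$. This defines its norm, and the measure of a set of affine functions.

A finite sequence $\ell_1,\dots,\ell_N$ is called a *$(k,\varepsilon)$-chain* if there are times $0\le t_1\le\dots\le t_N\le1$ and points $\theta_n\in[-1,1]^k$ such that
$$\|\ell_m-\ell_n\|^2\le t_m-t_n,\qquad \ell_n(\theta_n)-\ell_m(\theta_n)\ge\varepsilon\qquad(n<m).\tag{3.1}$$
Let $N_k(\varepsilon)$ be the greatest length of such a chain. It is nonincreasing in $\varepsilon$. Since $\varepsilon^2\le(k+1)(t_{n+1}-t_n)$, we have $N_k(\varepsilon)\lesssim\varepsilon^{-2}$.

For $j\in\{1,2\}$ and $v\in[0,M]^j$, define $b_v(\eta)=2M\langle v,\eta\rangle-\|v\|^2$ on $\mathbb R^j$. Then
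$$(b_v-b_{v'})(v/M)=\|v-v'\|^2,\qquad\|b_v-b_{v'}\|^2\le12M^2\|v-v'\|^2.\tag{3.2}$$

**Lemma 3.1.** *We have $N_1(\varepsilon)\gtrsim\varepsilon^{-4/3}$.*

*Proof.* Put $w_0=0$ and $w_{i+1}=2w_i+3^{i/2}$, so that $w_i\le4\cdot2^i$. We define ordered sets $B_i\subset[0,w_i]\times\{0,\dots,3^i-1\}$. Let $B_0=\{(0,0)\}$. Let $B_{i+1}$ consist of the six translates of $B_i$ by
$$(0,l3^i),\quad(w_i+3^{i/2},l3^i),\qquad l=0,1,2,$$
listed row by row as $l$ increases. Fix $h\ge1$, put $J=\lfloor(8/3)^h\rfloor$, and let $B$ consist of the translates of $B_h$ by $(0,l3^h)$, $0\le l<J$, in this order.

If $(v,s)$ precedes $(v',s')$ in $B$, then
$$(v-v')^2+s'-s\ge1.\tag{3.3}$$
Indeed, consider the largest $i$ for which the two points lie in different copies of $B_i$. If these copies are in different rows, then $s'>s$. Otherwise, $(v-v')^2\ge3^i$ and $s-s'\le3^i-1$.

Take $M=4\cdot2^h$ and $\varepsilon=8^{-h}$, and assign to $(v,s)$ the function $\varepsilon(b_v-s)$. By (3.2) and (3.3), the second condition of (3.1) holds at the point $v/M$.

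Next, we define the times. On passing from one copy of $B_i$ to the next inside a copy of $B_{i+1}$, advance the time by $4^i16^{-h}$. On passing from one copy of $B_h$ to the next, advance it by $1/J$. The total time is at most
$$1+J\sum_{i<h}5\cdot6^{h-i-1}4^i16^{-h}<4.$$
Two functions from different copies of $B_i$ in one copy of $B_{i+1}$ are at distance
$$\lesssim\varepsilon(M2^i+3^i)\lesssim(4^i16^{-h})^{1/2}.$$
Two functions from the copies $l<l'$ of $B_h$ are at distance
$$\lesssim2^{-h}+(l'-l)/J\lesssim((l'-l)/J)^{1/2}.$$
After dividing times and functions by absolute constants, we obtain a $(1,c\varepsilon)$-chain of length $J6^h\ge\varepsilon^{-4/3}/2$, with $c>0$ absolute. Monotonicity gives the bound for all $\varepsilon$. □

**Lemma 3.2.** *For $k\ge0$ and $j\in\{1,2\}$,*
$$N_{k+j}(\varepsilon/27)\ge\tfrac14\,N_k(\varepsilon)^{1-j/4}\,\varepsilon^{-j/2}.\tag{3.4}$$

*Proof.* Take a $(k,\varepsilon)$-chain of length $N=N_k(\varepsilon)$. If $N\varepsilon^2>1$, then (3.4) follows from $N_{k+j}\ge N_k$. Otherwise, let $M\ge1$ be the largest power of two with $\varepsilon^2M^4\le1/N$. With $v_i$ as in Lemma 2.6, put
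$$\ell_{n,i}(\theta,\eta)=\ell_n(\theta)+\varepsilon b_{v_i}(\eta),\qquad t_{n,i}=\frac13\Big(t_n+\frac{2n-2+iM^{-j}}{N}\Big),$$
in lexicographic order. By (3.2), $\ell_{n,i}$ exceeds every later function by at least $\varepsilon$ at $(\theta_n,v_i/M)$. Also,
$$\|\ell_{n,i}-\ell_{n,i'}\|^2\le\frac{240|i-i'|}{NM^j},\qquad\|\ell_{n,i}-\ell_{m,i'}\|^2\le2(t_m-t_n)+\frac{48}N\quad(n<m).$$
Both bounds are at most $720$ times the corresponding difference of times. So the functions $\ell_{n,i}/27$ form a $(k+j,\varepsilon/27)$-chain of length $NM^j$. Since $M\ge\frac12(N\varepsilon^2)^{-1/4}$, this proves (3.4). □

The next lemma shows that, for $j=2$, this construction gives the best exponent.

**Lemma 3.3.** *Let $k\ge2$ and $1\le q\le2$. If $N_{k-2}(\varepsilon)\lessapprox\varepsilon^{-q}$, then $N_k(\varepsilon)\lessapprox\varepsilon^{-1-q/2}$.*

*Proof.* Let $\ell_1,\dots,\ell_N$ be a $(k,\varepsilon)$-chain, and put $\Omega=[-3,3]^k$.

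We use the hypothesis in the following way. Let $\pi:\mathbb R^k\to\mathbb R^2$ be the projection onto two of the coordinates, let $s\in[-3,3]^2$, and let $\varepsilon\lesssim\delta\lesssim1$. Suppose that each term of a subsequence exceeds all its later terms by at least $\delta$ at some point of $\Omega\cap\pi^{-1}(s)$. Restriction to this slice, rescaled to $[-1,1]^{k-2}$, multiplies norms by at most $5$. Dividing by $5$, we obtain a chain in dimension $k-2$. Hence
$$\text{such a subsequence has length}\ \lessapprox\delta^{-q}.\tag{3.5}$$

We shall repeatedly split the indices $n<N$ into $\lessapprox1$ classes. It suffices to bound the size of an arbitrary class, always denoted by $I$. All objects below are defined from the full chain.

*Step 1. Cells.* For $m>n$, put
$$g_{nm}=\ell_n-\ell_m,\qquad\gamma_n=\min_{m>n}g_{nm},\qquad U_n=\{\theta\in\Omega:\gamma_n(\theta)\ge0\}.$$
The convex set $U_n$ contains the ball of radius $\varepsilon$ about $\theta_n$. Take $o$ and $E$ for $U_n$ from Lemma 2.3, and put $\sigma_n=(\theta_n+o)/2\in[-2,2]^k$ and $E_n=E/2$. Then
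$$\sigma_n+E_n\subset U_n,\qquad U_n-U_n\subset4kE_n,\qquad\delta_{nm}:=g_{nm}(\sigma_n)\ge\varepsilon/2.\tag{3.6}$$
If an affine function $g$ is nonnegative on $U_n$, then $|\langle\nabla g,v\rangle|\le g(\sigma_n)$ for $v\in E_n$. Therefore
$$\tfrac12g(\sigma_n)\le g\le\tfrac32g(\sigma_n)\ \text{ on }\sigma_n+\tfrac12E_n,\qquad g\le(4k+1)g(\sigma_n)\ \text{ on }U_n.\tag{3.7}$$

The semiaxes of $E_n$ lie between $\varepsilon/(2k)$ and a constant. Let $e_n,e_n'$ be orthonormal directions of the longest and second longest ones. After splitting, their lengths lie in $(a/2,a]$ and $(b/2,b]$ for all $n\in I$, where $a\ge b$ are fixed powers of two. By the Cauchy–Binet formula, we may also fix $\pi$ so that $|\det(\pi e_n,\pi e_n')|\ge1/k$ for $n\in I$.

The set $A_n=\pi(\sigma_n+\frac12E_n)$ then has area $\gtrsim ab$. By (3.5)–(3.7), each $s$ lies in $\lessapprox\varepsilon^{-q}$ of these sets. Integrating over $s$, we get
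$$\#I\cdot ab\lessapprox\varepsilon^{-q}.\tag{3.8}$$
Put $\rho=8k^2b$. If $\rho\ge1$, then (3.8) already gives the desired bound. So we assume $\rho<1$.

The component of a vector of $4kE_n$ orthogonal to $e_n$ has norm at most $4kb$, and $\|\pi e_n\|\ge1/k$. Hence, for all $s$,
$$\operatorname{diam}\big(U_n\cap(\sigma_n+e_n^\perp)\big)\le\rho,\qquad\operatorname{diam}\big(U_n\cap\pi^{-1}(s)\big)\le4k(k+1)b\le\rho.\tag{3.9}$$

Call $m>n$ *remote from $n$* if $\|\nabla g_{nm}\|\ge\delta_{nm}/(4\rho)$. A ray from $\sigma_n$ orthogonal to $e_n$ leaves $U_n$ within distance $\rho<1$, hence at a zero of some $g_{nm}$. This $m$ is remote, so remote indices exist. After splitting again, there is a power of two $G$, with $\varepsilon/4<G\lesssim1$, such that
$$G\le\min\{\delta_{nm}:m\text{ is remote from }n\}<2G\qquad(n\in I).\tag{3.10}$$

Put $r=G/(4\rho)$. If $m$ is remote from $n\in I$, then $r^2\le t_m-t_n\le1$. Divide all indices into *windows* according to the value of $\lfloor t_n/r^2\rfloor$. There are at most $2/r^2$ windows. Within a window, gradients differ by less than $r$. An index remote from $n\in I$ lies in a later window than $n$.

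*Step 2. For each window $W$, every point $s$ lies in $\lesssim G/\varepsilon$ of the sets $A_n$, $n\in I\cap W$.*

For each such $n$, choose $\xi_n\in\sigma_n+\frac12E_n$ with $\pi\xi_n=s$. Let $n<n'$ be two of these indices. Since $n'$ is not remote from $n$, (3.7) and (3.9) give
$$g_{nn'}\ge\delta_{nn'}/4\ge\varepsilon/8\quad\text{on }U_n\cap\pi^{-1}(s).\tag{3.11}$$

We claim that $\xi_{n'}\in U_n$. Otherwise, the segment from $\xi_n$ to $\xi_{n'}$ contains a point $\zeta\in U_n$ at which some $g_{nm}$ vanishes. By (3.7) and (3.9), $g_{nm}$ decreases along the segment at rate at least $\delta_{nm}/(2\rho)$. So $m$ is remote from $n$, whence $m>n'$ and this rate is at least $2r$. Thus $\ell_m-\ell_{n'}=g_{nn'}-g_{nm}$ is positive at $\zeta$ and increases along the segment. It is then positive at $\xi_{n'}$, which contradicts $\xi_{n'}\in U_{n'}$.

Now list the indices as $n_1<\dots<n_j$ and put $\xi=\xi_{n_j}$. This point belongs to every $U_{n_i}$. Choose $m$ remote from $n_1$ with $\delta_{n_1m}<2G$. Since $m>n_j$, (3.11) and (3.7) yield
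$$(j-1)\varepsilon/8\le\ell_{n_1}(\xi)-\ell_{n_j}(\xi)\le g_{n_1m}(\xi)\le2(4k+1)G.$$
This proves Step 2.

*Step 3. Each index of $I$ removes a definite volume.* Let $\mathcal K_n$ be the set of affine functions $\ell$ with $\ell\le\max_{m\ge n}\ell_m$ on $\Omega$. These sets decrease with $n$, so the Borel sets
$$Z_n=\{\ell\in\mathcal K_n\setminus\mathcal K_{n+1}:(\ell_n-\ell)(\sigma_n)\le G,\ \|\nabla\ell-\nabla\ell_n\|\le3G/b\}$$
are disjoint. We show that
$$|Z_n|\gtrsim r^{k-1}\varepsilon^2/a\qquad(n\in I).\tag{3.12}$$

Move the origin to $\sigma_n$; this preserves the measure on affine functions. Write $\ell=\ell_n-g$. Then $\ell\in\mathcal K_n$ exactly when
$$g\ge\min\{\gamma_n,0\}\quad\text{on }\Omega,\tag{3.13}$$
and $\ell\notin\mathcal K_{n+1}$ exactly when $g<\gamma_n$ somewhere in $\Omega$.

To check (3.13), we use the following observation. For $\theta\in\Omega\setminus U_n$, the segment $[0,\theta]$ leaves $U_n$ at a zero $\zeta$ of some $g_{nm}$. If $g(\zeta)\ge0$ and $g(0)\le\delta_{nm}$, then $g(\theta)\ge g_{nm}(\theta)\ge\gamma_n(\theta)$.

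First, consider the functions
$$g'(\theta)=\omega+\lambda\langle\theta,e_n\rangle,\qquad0\le\omega\le\varepsilon/4,\quad|\lambda|\le\omega/(4ka).$$
They are nonnegative on $U_n$, so they satisfy (3.13). The pairs $(\omega,\lambda)$ fill a triangle of area $\gtrsim\varepsilon^2/a$.

Next, let $V=e_n^\perp$ and let $v\in V$ with $\|v\|\le2r$. On $V$, define
$$g_v(\theta)=\langle v,\theta\rangle-\min_{U_n\cap V}\langle v,\cdot\rangle.$$
This function is nonnegative on $U_n\cap V$ and vanishes at some $\theta^*\in U_n\cap V$. By (3.9), $g_v(0)\le2r\rho=G/2$. For $\theta\in V$, the index $m$ in the observation is remote, so $\delta_{nm}\ge G$. Hence $g_v$ satisfies (3.13) on $\Omega\cap V$. The right side of (3.13) is concave and continuous, and $0$ is interior to $\Omega$. By the Hahn–Banach theorem, $g_v$ therefore extends to an affine function on $\mathbb R^k$ that satisfies (3.13) on all of $\Omega$.

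It follows that $g=(g_v+g')/2$ satisfies (3.13). Put $\tau=\varepsilon/(4G)<1$ and consider the point $(1-\tau)\theta^*$. There we have
$$g\le\tfrac12\big(\tau G/2+\varepsilon/4\big)<\varepsilon/4.$$
At the same point, $g_{nm}\ge\tau\delta_{nm}\ge\varepsilon/4$ if $m$ is remote, and $g_{nm}\ge\frac34\delta_{nm}>\varepsilon/4$ if it is not. So $g<\gamma_n$ at this point.

Moreover, $g(0)\le G$. Since $g\ge0$ on $E_n$, its derivative along $e_n$ is at most $2G/a$ in absolute value. The component of $\nabla g$ in $V$ is $v/2$. Hence $\ell_n-g\in Z_n$. For each $v$, we have found a triangle of area $\gtrsim\varepsilon^2/a$ in the corresponding planar section of $Z_n$. Fubini's theorem gives (3.12).

*Step 4. The first estimate.* For a window $W$ that meets $I$, let $\Phi_W$ be the maximum of all $\ell_m$ in later windows, and put
$$\chi_W(\ell)=\max_\Omega(\ell-\Phi_W).$$
For $n\in I\cap W$, we have $0<\chi_W\lesssim1$ on $Z_n$. After a last splitting, there is a power of two $H\ge G$ such that, for all $W$ and all $n\in I\cap W$,
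$$H\le\max\Big\{G,\ \sup_{Z_n}\chi_W\Big\}<2H.\tag{3.14}$$
The gradients of the functions in $Z_n$, $n\in I\cap W$, lie in a single ball of radius $\lesssim r$. Also, $\chi_W(\ell+c)=\chi_W(\ell)+c$ for constants $c$. So the union of these sets has measure $\lesssim Hr^k$. By (3.12), $\#(I\cap W)\lesssim Hra/\varepsilon^2$. Summing over the windows, we obtain
$$\#I\lesssim\frac HG\cdot\frac{ab}{\varepsilon^2}.\tag{3.15}$$

*Step 5. The second estimate.* Finally, we show that
$$\#I\cdot ab\lessapprox\frac GH\,\varepsilon^{-q}.\tag{3.16}$$
For $H=G$, this is (3.8). Let $H\ge2G$, and put
$$S_W=\pi\Big\{\theta\in\Omega:\max_{m\in W}\ell_m(\theta)\ge\Phi_W(\theta)+H/4\Big\}.$$
Given $s$, choose one suitable function from each window with $s\in S_W$. The resulting subsequence satisfies the condition of (3.5) with $\delta=H/4$. Hence $\sum_W|S_W|\lessapprox H^{-q}$.

Let $n\in I\cap W$. By (3.14), there are $\ell\in Z_n$ and $\bar\theta\in\Omega$ with $(\ell-\Phi_W)(\bar\theta)\ge H/2$. On $\sigma_n+\frac12E_n$, (3.7) gives
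$$\ell-\Phi_W\ge\ell-\ell_n\ge-\tfrac32G\ge-H.$$
Let $B$ be the convex hull of $\bar\theta$ and $\sigma_n+\frac12E_n$. By concavity, $\ell-\Phi_W\ge H/4$ on $\frac56\bar\theta+\frac16B$. Since $\ell\in\mathcal K_n$, the projection of this set lies in $S_W$. Thus $A_n\subset\pi B$ and $|S_W\cap\pi B|\ge|\pi B|/36$.

Lemma 2.5 now gives $|\bigcup_{n\in I\cap W}A_n|\lessapprox|S_W|$. By Step 2,
$$\#I\cdot ab\lesssim\sum_{n\in I}|A_n|\lessapprox\frac G\varepsilon H^{-q}=\frac GH\Big(\frac H\varepsilon\Big)^{1-q}\varepsilon^{-q}.$$
Since $q\ge1$ and $H>\varepsilon/4$, this proves (3.16).

Multiplying (3.15) and (3.16), we get $(\#I)^2\lessapprox\varepsilon^{-2-q}$, as required. □

**Theorem 3.4.** *For every $d\ge2$,*
$$\varepsilon^{-q_d}\lesssim N_{d-2}(\varepsilon)\lessapprox\varepsilon^{-q_d}.\tag{3.17}$$

*Proof.* Clearly $N_0(\varepsilon)\le1+1/\varepsilon$. The constants $-n\varepsilon$ with times $n\varepsilon$, $0\le n\le1/\varepsilon$, form a $(0,\varepsilon)$-chain. This settles $d=2$, and Lemma 3.3 then gives $N_2(\varepsilon)\lessapprox\varepsilon^{-3/2}$.

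By Lemma 3.2 with $k=j=1$, we get $N_1(\varepsilon)^{3/4}\varepsilon^{-1/2}\lessapprox\varepsilon^{-3/2}$, that is, $N_1(\varepsilon)\lessapprox\varepsilon^{-4/3}$. With Lemma 3.1, this settles $d=3$.

Lemma 3.2 with $j=2$ and Lemma 3.3 carry the two bounds from $d$ to $d+2$. □

## 4. Sharp residual theorems

**Theorem 4.1.** *Let $d\ge2$, let $C\subset\mathbb R^d$ be nonempty, closed, and convex, let $f$ satisfy (A1)–(A4), and let $T:C\to C$ be hemirelatively nonexpansive with $\mathcal F=F(T)\cap\mathrm{EP}(f)\ne\emptyset$. Let $\{x_n\}$ be given by (1.2), where $\alpha_n,\beta_n\in[0,1]$, $r_n>0$, and $R=\operatorname{dist}(x_0,\mathcal F)>0$. Then*
$$\#\{n:\|x_n-u_n\|\ge\varepsilon R\}\lessapprox\varepsilon^{-q_d}.\tag{4.1}$$
*Moreover, the following hold for $0<\kappa\le1$.*

*(i) If $f=0$, $\beta_n=1$, and $1-\alpha_n\ge\kappa$ for all $n$, then*
$$\#\{n:\|x_n-Tx_n\|\ge\varepsilon R\}\lessapprox\varepsilon^{-q_d}.$$

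*(ii) If $(1-\alpha_n)\beta_n(1-\beta_n)\ge\kappa$ for all $n$, then*
$$\#\{n:\max(\|x_n-Tx_n\|,\|u_n-y_n\|)\ge\varepsilon R\}\lessapprox\varepsilon^{-2q_d}.$$

*Proof.* We derive (4.1) from (2.1) alone. Normalize so that $x_0=0$ and $R=1$. It suffices to bound any finite set $I$ of indices with $\|x_n-u_n\|\ge2\varepsilon$. For $n\in I$, let $\nu_n$ be the unit vector along $u_n-x_n$, and put $t_n=\|x_n\|^2$. By (2.1), for $n<m$ in $I$,
$$\langle x_m-x_n,\nu_n\rangle\ge\varepsilon,\qquad0\le2\langle x_m-x_n,x_n\rangle=t_m-t_n-\|x_m-x_n\|^2.\tag{4.2}$$

At most one $n\in I$ has $\|x_n\|<\varepsilon/2$. The other points lie in $\lessapprox1$ dyadic shells, and dilating a shell to radius $1$ preserves (4.2). So we may assume that $1/2<\|x_n\|\le1$ on $I$. After splitting $I$ and permuting coordinates, we may also assume that the last coordinate of $x_n$ has absolute value at least $1/(2\sqrt d)$.

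Subtract from $\nu_n$ the multiple of $x_n$ that cancels its last coordinate, and call the result $v_n$. The multiplier is at most $2\sqrt d$ in absolute value. Hence $\|v_n\|\lesssim1$ and, by (4.2),
$$\langle x_m-x_n,v_n\rangle+\sqrt d\,(t_m-t_n)\ge\varepsilon.\tag{4.3}$$
If $\|v_n\|\le\varepsilon/2$, then $t_m-t_n\gtrsim\varepsilon$ for all later $m\in I$. There are $\lesssim1/\varepsilon$ such indices.

Split the remaining indices according to the position, sign, and dyadic size of a coordinate of $v_n$ of greatest absolute value. We may assume that it is the first coordinate and lies in $(\lambda/2,\lambda]$, where $\varepsilon\lesssim\lambda\lesssim1$. Then $v_n$ is a positive multiple of $(1,\theta_n,0)$ with $\theta_n\in[-1,1]^{d-2}$. Put
$$\ell_n(\theta)=-\langle x_n,(1,\theta,0)\rangle-2\sqrt d\,t_n/\lambda.$$
By (4.3), $\ell_n(\theta_n)-\ell_m(\theta_n)\ge\varepsilon/\lambda$ for $n<m$.

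Cover $[0,1]$ by $\lesssim1/\lambda$ intervals of length $\lambda$. If $t_n$ and $t_m$ lie in the same interval, then $\|\ell_m-\ell_n\|^2\lesssim(t_m-t_n)/\lambda$. After rescaling, each interval therefore carries a $(d-2,c\varepsilon/\lambda)$-chain, where $c=c(d)>0$. By Theorem 3.4 and $q_d\ge1$,
$$\#I\lessapprox\lambda^{-1}(\varepsilon/\lambda)^{-q_d}\lesssim\varepsilon^{-q_d}.$$
This proves (4.1). Part (i) follows from $x_n-u_n=(1-\alpha_n)(x_n-Tx_n)$, and part (ii) follows from (2.2). □

**Theorem 4.2.** *Let $d\ge2$, $C=\mathbb R^d$, $f=0$, $x_0=0$, and $p=(0,\dots,0,1)$. Let $\{\alpha_n\}$ and $\{\beta_n\}$ be any sequences as in case (i) or (ii) of Theorem 4.1. Put $q=q_d$ in case (i) and $q=2q_d$ in case (ii).*

*(a) There is $c=c(d,\kappa)>0$ such that, for each $0<\varepsilon\le c$, some continuous hemirelatively nonexpansive mapping $T$ with $F(T)=\{p\}$ gives, in (1.2),*
$$\#\{n:\|x_n-Tx_n\|\ge\varepsilon\}\ge c\,\varepsilon^{-q}.$$

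*(b) Some continuous hemirelatively nonexpansive mapping $T$ with $F(T)=\{p\}$ gives*
$$\sum_n\|x_n-Tx_n\|^s=\infty\quad\text{for every }0<s<q.$$

*Proof.* First, we turn a chain into a block of points of $\mathbb R^d$. Let $h>0$ and $0<\rho\le h/10$. Take a longest $(d-2,\varepsilon)$-chain and subtract $\ell_1$ from each term, so that $\|\ell_n\|^2\le t_n$. Regarding $\ell_n$ as a vector of $\mathbb R^{d-1}$, put
$$P_n=(\rho\ell_n,\eta_n),\qquad\eta_n=\big(h^2+\rho^2(4t_n-\|\ell_n\|^2)\big)^{1/2}\ge h.$$
Then $\|P_n\|^2=h^2+4\rho^2t_n$ and $\|P_n-hp\|\le2\rho$. For $n<m$, we have $|\eta_m-\eta_n|\le(3\rho^2/h)\sqrt{t_m-t_n}$. Consequently,
$$\|P_m-P_n\|^2\le2\rho^2(t_m-t_n)<\|P_m\|^2-\|P_n\|^2.$$

Let $\nu_n$ be the unit vector along $P_n/\|P_n\|-(1,\theta_n,0)/(2\sqrt d)$. The latter vector has norm at most $3/2$ and last coordinate at least $3/4$. So $\nu_n$ and $P_n/\|P_n\|$ both have last coordinate at least $1/2$. By the last display and (3.1), all later points of the block are interior to both half-spaces
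$$\Gamma(P_n)=\{z:\langle z-P_n,P_n\rangle\ge0\},\qquad\Gamma'(P_n)=\Big\{z:\langle z-P_n,\nu_n\rangle\ge\frac{\rho\varepsilon}{4\sqrt d}\Big\}.\tag{4.4}$$

Next, we join infinitely many blocks. Put
$$\lambda=\kappa/48,\qquad h_i=1-(1-\lambda)^i,\qquad\rho_i=(h_{i+1}-h_i)/10=\lambda(1-h_i)/10.$$
For $i\ge1$, form a block with parameters $h_i,\rho_i,\varepsilon_i$, where $\varepsilon_i\in(0,1]$ will be chosen at the end. Let $P$ lie in block $i$, let $P'$ lie in a later block, and let $\omega$ be a unit vector with last coordinate at least $1/2$. Then
$$\langle P'-P,\omega\rangle\ge\tfrac12(h_{i+1}-h_i)-4\rho_i=\rho_i,\qquad\langle p-P,\omega\rangle\ge\tfrac14(1-h_i)\ge\rho_i.\tag{4.5}$$
Renumber all the points, block after block, as $P_1,P_2,\dots$, and put $P_0=0$. Then $P_j\to p$. For $j\ge1$, the point $p$ and all $P_m$ with $m>j$ are interior to $\Gamma(P_j)\cap\Gamma'(P_j)$.

Let $\Gamma_0,\Gamma_1,\dots$ be the list $\Gamma(P_1),\Gamma'(P_1),\Gamma(P_2),\Gamma'(P_2),\dots$. Define $x_{n+1}$ as the projection of $0$ onto $\Gamma_0\cap\dots\cap\Gamma_n$. The point $P_j$ has least norm in $\Gamma(P_j)$ and is interior to all earlier half-spaces. Hence
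$$x_{2j-1}=P_j,\qquad\|P_{j-1}\|\le\|x_{2j-2}\|<\|P_j\|.$$
In particular, $x_n\notin\Gamma_n$, so the $x_n$ are distinct. They converge to $p$, because $\|x_n-p\|^2\le1-\|x_n\|^2$. Write
$$\Gamma_n=\{z:\langle z-x_n,\omega_n\rangle\ge\delta_n\},\qquad\|\omega_n\|=1,\quad\delta_n>0,\qquad\mu_n=\langle p-x_n,\omega_n\rangle.$$

Let $P_j$ lie in block $i$. By (4.5), $\mu_n\ge(1-h_i)/4$ for $n=2j-2$ and $n=2j-1$. We have $\delta_{2j-1}=\rho_i\varepsilon_i/(4\sqrt d)$. Since $\langle P_j,x_{2j-2}\rangle\ge\|x_{2j-2}\|^2$, we also have
$$\delta_{2j-2}\le\frac{\|P_j\|^2-\|P_{j-1}\|^2}{\|P_j\|}\le2(h_{i+1}-h_{i-1})\le6\lambda(1-h_i).$$
Thus $\delta_n\le\kappa\mu_n/2$ for all $n$.

Put $s_n=2\delta_n/(1-\alpha_n)$ and $x_n^+=x_n+s_n\omega_n$. In both cases $1-\alpha_n\ge\kappa$, so $2\delta_n\le s_n\le\mu_n$ and
$$\|x_n^+-p\|^2=\|x_n-p\|^2-s_n(2\mu_n-s_n)\le\|x_n-p\|^2-2\delta_n\mu_n.\tag{4.6}$$

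We now define $T$. In case (i), Lemma 2.7 gives $T$ with $Tx_n=x_n^+$. In case (ii), choose $x_n'$ such that
$$\delta_n\mu_n<\|x_n'-x_n\|^2<2\delta_n\mu_n,\qquad\|x_n-p\|^2-\delta_n\mu_n<\|x_n'-p\|^2<\|x_n-p\|^2.\tag{4.7}$$
These conditions define a nonempty open set. Indeed, $d\ge2$ and $2\delta_n\mu_n\le\|x_n-p\|^2$. So the first condition holds at some point of the sphere through $x_n$ centered at $p$, and we can move that point slightly toward $p$.

Put $z_n=\beta_nx_n+(1-\beta_n)x_n'$. Since $\beta_n<1$, we can choose the $x_n'$ successively so that the $z_n$ differ from each other and from all $x_m$. Then $z_n\to p$, and (4.6) and (4.7) give
$$\|z_n-p\|^2>\|x_n-p\|^2-\tfrac32\delta_n\mu_n>\|x_n^+-p\|^2.$$
Lemma 2.7 gives $T$ with $Tx_n=x_n'$ and $Tz_n=x_n^+$.

In either case, a step of (1.2) from $x_n$ produces $u_n=x_n+2\delta_n\omega_n$, and
$$\{z:\|z-u_n\|\le\|z-x_n\|\}=\Gamma_n.$$
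By Lemma 2.2 and induction, (1.2) generates exactly our sequence $\{x_n\}$.

Finally, block $i$ supplies $\gtrsim\varepsilon_i^{-q_d}$ odd indices $n$, by Theorem 3.4. At each of them,
$$\|x_n-Tx_n\|\ge c_i\varepsilon_i\ \text{ in case (i)},\qquad\|x_n-Tx_n\|\ge c_i\varepsilon_i^{1/2}\ \text{ in case (ii)},$$
where $c_i\in(0,1]$ depends only on $i$, $d$, and $\kappa$. For (a), choose $\varepsilon_1$ so that this lower bound equals $\varepsilon$. For (b), choose $\varepsilon_i$ so small that these lower bounds, raised to the power $q-1/(2i)$, have sum at least $1$ over block $i$. For each $s<q$, all but finitely many blocks then contribute at least $1$ to the series. □

**Corollary 4.3.** *Let the space be $\mathbb R^d$, $d\ge2$. Under the hypotheses of Theorem 1.1, $\sum_n\|x_n-Tx_n\|^s<\infty$ for every $s>2q_d$, and the series can diverge for all $0<s<2q_d$. For the algorithm of Su et al., with $F(T)\neq\emptyset$ and $\limsup_n\alpha_n<1$, the same holds with $q_d$ in place of $2q_d$.*

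*Proof.* If $R=0$, all residuals vanish. Otherwise, $\|x_n-u_n\|\le2\|x_{n+1}-x_n\|\le2R$, and summing (4.1) over dyadic $\varepsilon$ gives $\sum_n\|x_n-u_n\|^s<\infty$ for $s>q_d$. For all large $n$, apply (2.2) or the identity $x_n-u_n=(1-\alpha_n)(x_n-Tx_n)$, respectively. Divergence follows from Theorem 4.2(b), since continuous mappings are closed. □

We also obtain the stopping time of the shrinking projection method with simultaneous cuts, a scheme of the type studied by Kimura and Takahashi [12].

**Corollary 4.4.** *Let $d\ge2$, let $C\subset\mathbb R^d$ be closed and convex, and let $T_1,T_2:C\to C$ be hemirelatively nonexpansive. Let $x_0\in C$ be at distance $1$ from $F(T_1)\cap F(T_2)\neq\emptyset$. Put $D_{-1}=C$ and*
$$D_n=\{z\in D_{n-1}:\|z-T_ix_n\|\le\|z-x_n\|,\ i=1,2\},\qquad x_{n+1}=P_{D_n}x_0.\tag{4.8}$$
*Then the first $n$ with $\max_i\|x_n-T_ix_n\|<\varepsilon$ satisfies $n\lessapprox\varepsilon^{-q_d}$. For each sufficiently small $\varepsilon$, there are continuous such mappings on $C=\mathbb R^d$ for which $n\gtrsim\varepsilon^{-q_d}$.*

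*Proof.* Let $u_n$ be whichever of $T_1x_n$ and $T_2x_n$ is farther from $x_n$. Then (2.1) holds with $R=1$. Hence (4.1) holds, which gives the upper bound.

For the lower bound, take $x_0=0$ and the points $P_j$ from the proof of Theorem 4.2, with $\kappa=1$. For $j\ge0$, let $T_1P_j$ be the reflection of $P_j$ in the boundary of $\Gamma(P_{j+1})$. For $j\ge1$, let $T_2P_j$ be its reflection in the boundary of $\Gamma'(P_j)$, and put $T_2P_0=T_1P_0$. Each reflection moves $P_j$ strictly closer to $p$, so Lemma 2.7 extends both mappings to $\mathbb R^d$.

By induction, (4.8) gives $x_j=P_j$. The larger residual is at least $\rho_1\varepsilon_1/(2\sqrt d)$ at $P_0$ and throughout the first block, which has $\gtrsim\varepsilon_1^{-q_d}$ points. Choose $\varepsilon_1=2\sqrt d\,\varepsilon/\rho_1$. □

**Remark 4.5.** We have not determined the logarithmic factors, or whether summability holds at the critical exponent. For a single mapping, Theorem 4.2 counts the iterates with a large residual; it does not bound from below the index of the first small residual. The upper bounds apply in particular when $T$ is the resolvent of a maximal monotone operator on $C=\mathbb R^d$. We do not claim that they are sharp within that smaller class.
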